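# Causal Identification under Markov Equivalence and Selection Bias: Conditional Effects, Policies, and Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

How would an outcome be distributed in a given subgroup if treatments were assigned differently? When the causal diagram is known only through a partial ancestral graph (PAG), Jaber, Ribeiro, Zhang and Bareinboim [2022] determined when observational data answer this question. They assumed that treatments are set to constants and that the sample is free of selection bias. Chen and Mooij [2026] allowed selection bias and proved completeness for unconditional effects. In this paper, we solve the conditional problem under hidden selection. We also let treatments follow sequential stochastic policies, and let designated mechanisms change in unknown ways. First, we give a necessary and sufficient graphical criterion for identifiability. Second, we give a polynomial-time algorithm that decides the criterion and returns an identifying formula. Third, we prove that do-calculus steps valid throughout the equivalence class suffice for conditional effects under selection. The policies must respect an order that can be read from the PAG. Without this requirement, we show that the problem is coNP-hard.

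## 1 Introduction

Causal questions often concern a subgroup, and the available records often come from a selected sample. A hospital may wish to know how a dosing rule based on a blood test would affect recovery among admitted patients with a certain symptom. Admission depends on health in unknown ways, and some clinical practices may change before the rule is adopted.

Given the causal diagram and an unselected sample, such questions are well understood. Conditional effects are handled by the do-calculus [Pearl, 1995] and by complete algorithms [Tian, 2004, Shpitser and Pearl, 2006b, Kivva et al., 2023]. Policies and changes of mechanism are treated by Tian [2008] and Correa and Bareinboim [2020]. Conditional independences, however, reveal only an equivalence class of diagrams, represented by a PAG [Zhang, 2008b].

For PAGs without selection, Zhang [2008a] gave a calculus and an invariance criterion, and Jaber et al. [2019] gave a complete algorithm for unconditional effects. Jaber et al. [2022, Thm. 4] proved that their algorithm CIDP and their calculus are complete for conditional effects. The closest subsequent work is that of Chen and Mooij [2026], who allow hidden selection. They obtain an atomically complete calculus and a complete algorithm for unconditional effects (their Thms. 3.5 and 4.15). Their appendix also presents a conditional algorithm, sCIDP, for which we know of no completeness proof. The unconditional theorem does not settle the conditional problem, because a ratio can be identifiable when its numerator is not.

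In other directions, Park and Lee [2026] identify counterfactuals from selection-free PAGs, and Subbaswamy and Saria [2020] give a sound method for finding shift-stable distributions from a PAG. For classes of DAGs without hidden variables, conditional effects are treated by LaPlante and Perković [2025], and their transport across domains in arXiv:2612.07880.

Our contributions are the following.

1. We characterize the conditional effects identifiable from a PAG when hidden selection, sequential policies and unknown mechanism shifts may all be present (Thm. 1). Fixed treatments without selection or shifts give the setting of Jaber et al. [2022].
2. We give a sound and complete polynomial-time algorithm (Alg. 1). Its ordering assumption on policies cannot be weakened to mere acyclicity unless P = NP (Thm. 3).
3. We prove completeness of the calculus for conditional effects under selection (Thm. 2).

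## 2 Preliminaries

Lowercase letters denote nodes, capitals denote sets, and bold letters denote values of sets.

**Diagrams and Models.** A *diagram* $G$ is an acyclic graph with directed and bidirected edges on $V\cup S$. The variables in $V$ are recorded and have finite domains. The *selection nodes* $S$ are hidden, binary and childless, and $\mathbf s$ is the event that they all equal 1. In a *model* for $G$, each node is a function of its parents and of mutually independent exogenous variables. Two nodes may share an exogenous variable only if they are joined by $\leftrightarrow$. All models are *positive*: $P(\mathbf v,\mathbf s)>0$ for every $\mathbf v$. The data are $P(\mathbf v\mid\mathbf s)$. For $A\subseteq T\subseteq V$, put

$$Q[T]=P_{\mathbf v\setminus\mathbf t}(\mathbf t,\mathbf s),\qquad q_T(A)=\frac{Q[T]}{\sum_{\mathbf a}Q[T]}=P_{\mathbf v\setminus \mathbf t}(\mathbf a\mid \mathbf t\setminus\mathbf a,\mathbf s).$$

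These are positive functions of $\mathbf v$, since $Q[T]\ge P(\mathbf v,\mathbf s)$.

**Ancestral Graphs.** On a *collider path* or *collider walk*, every interior occurrence of a node is a collider. A collider path between $a,b\in V$ is *inducing* if its interior nodes are ancestors of $\{a,b\}\cup S$. The maximal ancestral graph (MAG) of $G$ joins $a$ and $b$ when such a path exists. The mark at $a$ is a tail if $a$ is an ancestor of $\{b\}\cup S$, and an arrowhead otherwise. The PAG $\mathcal P$ shows the marks common to all Markov equivalent MAGs, and circles elsewhere. An asterisk stands for any mark.

Throughout, $\mathcal C$ is one of two classes: all diagrams with PAG $\mathcal P$ (*selection allowed*), or those with $S=\emptyset$ (*selection-free*, assumed nonempty).

**Regimes.** A *regime* $\sigma$ specifies treatments $X\subseteq V$, inputs $\mathrm{In}(x)\subseteq V\setminus\{x\}$ for each $x\in X$, and shifted nodes $\Delta\subseteq V\setminus X$. The functions and private noises of the nodes in $\Delta$ are replaced by unknown ones, giving another positive model for $G$, which we mark with a star. Each treatment is then drawn from a known positive policy $\pi_x(x\mid \mathrm{In}(x))$. The resulting diagram $G_\sigma$ is $G$ with all edges into $X$ removed and *policy arrows* from $\mathrm{In}(x)$ to $x$ added.

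For disjoint $Y,Z\subseteq V$ with $Y\neq\emptyset$, the query is $P^*_\pi(\mathbf y\mid\mathbf z,\mathbf s)$. As in Chen and Mooij [2026], it refers to the selected population. Both $Y$ and $Z$ may meet $X\cup\Delta$. A query is *atomic* if $\Delta=\emptyset$, there are no inputs, and $X\subseteq Z$. It then equals the ordinary conditional effect $P_{\mathbf x}(\mathbf y\mid\mathbf z\setminus\mathbf x,\mathbf s)$.

## 3 Invariances Shared by an Equivalence Class

This section shows which factors of a model can influence a conditional distribution, simultaneously for all diagrams in $\mathcal C$. Proofs are in the appendix.

### 3.1 The Arrowhead Graph

Let $H$ be $\mathcal P$ with every circle replaced by a tail (compare the joined graphs of Ali et al. [2005]). Its edges are *arrows* $a\to b$, bidirected edges $a\leftrightarrow b$ between *spouses*, and *lines* $a-b$. A *bucket* is a connected component of the lines. Node $a$ is *anterior* to $b$ if a possibly trivial path of lines and forward arrows leads from $a$ to $b$. Graphical terms refer to $H$ unless another graph is named, and $H_T$ denotes an induced subgraph.

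**Lemma 1 (Sliding).** *(a) If $a\to b$ (resp. $a\leftrightarrow b$), then $a\to b'$ (resp. $a\leftrightarrow b'$) for every $b'$ in the bucket of $b$. (b) If $a\ast\!\!\to b$, then $b$ is not anterior to $a$.*

If selection is allowed, let $N$ be the set of nodes that receive no arrowhead. Otherwise let $N=\emptyset$. By Lemma 1, $N$ is a union of buckets. The *blocks* are $N$ and the buckets outside $N$. Order them with $N$ first and all arrows pointing forward. We write $T_{\le B}$ and $T_{<B}$ for the parts of $T$ up to and before block $B$.

Following Zhang [2008a], an arrow $a\to b$ is *visible* if it has a *witness*. This is a path $d\ast\!\!\to v_1\leftrightarrow\cdots\leftrightarrow v_k=a$, $k\ge1$, with $v_i\to b$ for all $i$ and with $d$ not adjacent to $b$. Write $a\rightharpoonup b$ if $a-b$ is a line or $a\to b$ is an invisible arrow. The next lemma extends Lemma 18 of Jaber et al. [2022].

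**Lemma 2.** *Let $z\rightharpoonup w$.*

*(a) If $d\ast\!\!\to v_1\leftrightarrow\cdots\leftrightarrow v_k=z$ is a path avoiding $w$, then $d\ast\!\!\to w$, or $v_i\leftrightarrow w$ for some $i<k$.*

*(b) If $c\to z$, then $c\to w$.*

*(c) If $c\leftrightarrow z$, or $c\to z$ is invisible, then $c\leftrightarrow w$, or $c\to w$ is an invisible arrow.*

### 3.2 Locality

Let $A^+$ consist of $N$ and all nodes anterior to $A$. A *link* between distinct $a,b\in V$ is a collider walk in $G$ with interior in $\{a,b\}^+\cup S$. Links let us compare a diagram directly with $H$.

**Lemma 3.** *Let $G\in\mathcal C$.*

*(a) Each edge $a\to b$ of $G$ within $V$ appears in $H$ as $a\to b$ or $a-b$. Every set $A^+\cup S$ is ancestral in $G$.*

*(b) Two nodes are adjacent in $H$ if and only if they are linked. The link can be chosen to have an arrowhead at each end where the edge of $H$ has one.*

*(c) If some link between $a$ and $b$ is into $a$, then $H$ has no visible arrow $a\to b$.*

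Let $\mathrm{Dis}_T(A)$ consist of $A$ and the nodes joined to it by bidirected paths in $H_T$. Put

$$\partial K=K\cup\{u: u\to k\text{ or }u-k\text{ for some }k\in K\},$$

$$K^\sharp=K\cup\{u:u\rightharpoonup k\text{ for some }k\in K\}.$$

**Proposition 1 (Locality).** *Let $A\subseteq T\subseteq V$, suppose no arrow leads from $A$ into $T$, and let $K=\mathrm{Dis}_T(A)$. In every model for every $G\in\mathcal C$:*

*(a) $q_T(A)$ is a function of the variables in $\partial K$ only;*

*(b) $q_T(A)=q_{T\cap K^\sharp}(A)$, and this function is unchanged by shifts at nodes of $V\setminus K^\sharp$.*

## 4 Effect Identification: Criterion and Algorithm

**Definition 1 (Identifiability).** A query is *identifiable in $\mathcal C$* if, for all finite domains and positive policies, its value is determined by $P(\mathbf v\mid\mathbf s)$ across all diagrams in $\mathcal C$, all their models, and all shifts at $\Delta$.

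**Definition 2 (Ordered regime).** A regime is *ordered* if some order of the buckets makes all arrows of $H$ and all policy arrows point strictly forward.

In words, the PAG guarantees that the inputs can be observed before the treatments that use them. This order need not be the block order. Atomic queries are always ordered. For an ordered regime, Lemma 3(a) shows that $G_\sigma$ is acyclic for all $G\in\mathcal C$.

### 4.1 A Graphical Criterion

Form $H_\sigma$ from $H$ in three steps:

1. Delete the edges into $X$ and the lines within $X$.
2. Replace every remaining line $x-v$ with $x\in X$ by a *converted arrow* $x\to v$.
3. Add the policy arrows.

To *cut* a graph at $Z$ is to delete all lines at $Z$ and all arrows out of $Z$.

**Definition 3 (Relevant set).** Let $D$ be the set of nodes anterior to $Y\cup Z\cup N$ in $H_\sigma$. The *relevant set* $R$ consists of the nodes connected to $Y$ after $(H_\sigma)_D$ is cut at $Z$. Put $U=R\setminus Z$.

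Cutting at $Z$ is the device used for known diagrams by Correa and Bareinboim [2020]. We also need the hedges of Shpitser and Pearl [2006a], in the following form. A *hedge* in a graph is a pair $(F,K)$ with $\emptyset\ne K\subseteq F\subseteq V$, each set connected by its own bidirected edges, such that $K\cap X=\emptyset$, $F\cap X\neq\emptyset$, and every node of $F\setminus K$ has a child in $F$.

**Definition 4 (Obstructions).**

- **(O1)** $\Delta\cap R\ne\emptyset$, or $t\rightharpoonup r$ for some $t\in X\cup\Delta$ and $r\in R\setminus X$.
- **(O2)** $X\cap N\cap U\neq\emptyset$.
- **(O3)** $H$ has a hedge $(F,K)$ with $K\subseteq R$.

### 4.2 A Complete Algorithm

Alg. 1 identifies one conditional factor for each relevant block. Its loop adapts the alternation between ancestral sets and c-components of Tian [2004] and Huang and Valtorta [2006]. Lines 7–8 are related to the regions of Jaber et al. [2019]. The symbols $Q(\cdot)$ and $Q(\cdot\mid\cdot)$ denote marginals and conditionals of $Q$, viewed as a distribution on $W$.

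**Algorithm 1.** *Input:* $\mathcal P$, the choice of $\mathcal C$, an ordered regime, $Y$ and $Z$. *Output:* a formula for the query, or FAIL.

1. Compute $D$, $R$, $U$ and $T=D\setminus X$. **If** (O1) or (O2) holds, **return** FAIL.
2. $\Phi\leftarrow\prod_{x\in X\cap R}\pi_x$.
3. **For** each block $B$ with $A:=(B\cap R)\setminus X\neq\emptyset$, do lines 4–10.
4. &emsp;$K\leftarrow\mathrm{Dis}_{T_{\le B}}(A)$; $\ W\leftarrow V$; $\ Q\leftarrow P(\mathbf v\mid\mathbf s)$.
5. &emsp;**Repeat** lines 6–8 until a whole pass leaves $W$ unchanged.
6. &emsp;&emsp;$W'\leftarrow N\cup\{\text{nodes anterior to }K\text{ in }H_W\}$; $\ Q\leftarrow Q(W')$; $\ W\leftarrow W'$.
7. &emsp;&emsp;$F\leftarrow\mathrm{Dis}_W(K)$; $\ W'\leftarrow N\cup(\text{all buckets meeting }W\cap F^\sharp)$.
8. &emsp;&emsp;$Q\leftarrow Q(N)\prod_{\text{buckets }B'\subseteq W'\setminus N}Q(B'\mid W_{<B'})$; $\ W\leftarrow W'$.
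9. &emsp;**If** $F\ne K$, **return** FAIL.
10. &emsp;$\Phi\leftarrow\Phi\cdot Q(A\mid W\setminus A)$.
11. **Return** $\sum_{\mathbf u\setminus\mathbf y}\Phi\,\big/\sum_{\mathbf u}\Phi$.

The value of $\Phi$ depends only on $U\cup Z$. Any other variable occurring in it may be fixed arbitrarily.

**Example 1.** Let $H$ consist of the cycle $x_1-z_1-c-z_2-x_1$ and the arrows $c\to x_2\leftarrow i$ and $c\to y\leftarrow x_2$. The chordless cycle forces selection. Fix $x_1$, draw $x_2$ from $\pi(x_2\mid c)$, and let $\Delta=\{i\}$, $Y=\{y\}$ and $Z=\{x_1,z_1,z_2\}$. Then $R=\{c,x_2,y\}$ and there is no obstruction. The output simplifies to

$$\sum_{c,x_2}P(c\mid z_1,z_2,\mathbf s)\,\pi(x_2\mid c)\,P(y\mid c,x_2,\mathbf s).$$

The joint effect on $\{y,z_1,z_2\}$ is obstructed by $x_1\rightharpoonup z_1$. A shift at $z_1$ obstructs the conditional query too, although $z_1$ is conditioned on.

**Example 2.** Let $\mathcal P$ have two isolated nodes $x,y$, with $X=\{x\}$, $\mathrm{In}(x)=Y=\{y\}$ and $Z=\Delta=\emptyset$. Without selection the answer is $P(y)$. With selection (O2) holds: $x$ may affect admission, so the policy may reweight $y$ by an unknown amount.

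**Theorem 1 (Completeness).** *For either class $\mathcal C$ and every ordered regime, the following are equivalent.*

1. *The query $P^*_\pi(\mathbf y\mid\mathbf z,\mathbf s)$ is identifiable in $\mathcal C$.*
2. *None of (O1), (O2), (O3) holds.*
3. *Alg. 1 does not fail.*

*When these hold, the returned formula equals the query throughout $\mathcal C$. Otherwise a single diagram in $\mathcal C$ has two positive models that agree on $P(\mathbf v\mid\mathbf s)$ and, for a common policy and suitable shifts, disagree on the query. Their common distribution can be chosen to have exactly the conditional independences encoded by $\mathcal P$.*

*The algorithm builds its formula, with shared subexpressions, in time $O(n^2(n+m))$, where $n=|V|$ and $m$ counts edges and policy arrows.*

### 4.3 Consequences and Limits

Example 2 shows that the mere possibility of selection can destroy identifiability. This never happens for atomic queries.

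**Corollary 1.** *If $\mathcal P$ has a selection-free member, an atomic query is identifiable in the selection-free class if and only if it is identifiable with selection allowed.*

A *uniform step* is an application of one of Pearl's three rules, with $\mathbf s$ among the conditioning events, whose d-separation premise holds in every diagram of $\mathcal C$. A calculus for PAGs is *atomically complete* if it licenses all uniform steps. Such calculi are given by Jaber et al. [2022, Thm. 2] without selection and by Chen and Mooij [2026, Thm. 3.5] with selection.

**Theorem 2 (Completeness of the calculus).** *Every identifiable atomic query reduces to an expression in $P(\mathbf v\mid\mathbf s)$ by $O(n^3)$ uniform steps and probability manipulations. Hence every atomically complete calculus is complete for conditional effects, with or without selection.*

Finally, the ordering assumption matters for tractability.

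**Theorem 3.** *If regimes are only required to make $G_\sigma$ acyclic for all $G\in\mathcal C$, deciding identifiability is coNP-hard, even without selection or shifts.*

## 5 Conclusions

Three graphical obstructions account for every failure to identify a conditional effect from a PAG under hidden selection, ordered policies and mechanism shifts. When none is present, a formula can be built in polynomial time. Our results concern finite domains and one observational data source. They do not cover the general measurable spaces or exogenous input nodes that Chen and Mooij [2026] allow.

## A Background Results

We use the following published facts.

**(A1)** [Richardson and Spirtes, 2002]. In the MAG of $G$, m-separation given $C$ coincides with d-separation in $G$ given $C\cup S$. MAGs are the mixed graphs with two properties. They are *ancestral*: they have no directed cycle, no $a\leftrightarrow b$ with $a$ an ancestor of $b$, and no arrowhead at an endpoint of an undirected edge. They are *maximal*: no nonadjacent pair is joined by a collider path whose interior nodes are ancestors of the pair. Every node on a path that is m-connecting given $C$ is anterior, in the MAG, to an endpoint or to $C$.

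**(A2)** [Spirtes and Richardson, 1996; see Zhang, 2008b]. Two MAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders, and every path that is discriminating for a node in both gives that node the same collider status. On a discriminating path, the node preceding the discriminated node is a collider.

**(A3)** [Zhang, 2008b, Lemmas A.1, A.2]. In $\mathcal P$, if $a\ast\!\!\to b\circ\!\!-\!\!\ast\, c$, then $a\ast\!\!\to c$. If moreover $a\to b$, the edge between $a$ and $c$ is not bidirected. No endpoint of a tail–tail or tail–circle edge receives an arrowhead.

**(A4)** [Zhang, 2008b, Lemma 4.1, Thm. 2]. The circle–circle edges of $\mathcal P$ form a chordal graph. Orient them acyclically without unshielded colliders, and turn the circle–arrowhead and tail–circle edges into tail–arrowhead edges. The result is a MAG with PAG $\mathcal P$. If $\mathcal P$ has a selection-free member, it has no tail–tail or tail–circle edges.

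**(A5)** [Tian and Pearl, 2002, Tian, 2004]. $Q[T]$ is the product of the c-factors of the bidirected components $C$ of $G_{T\cup S}$. The c-factor of $C$ is a function of $C$ and its parents, determined by the mechanisms of $C$ and their exogenous variables. If $T'\subseteq T$ and $T'\cup S$ is ancestral in $G_{T\cup S}$, then $Q[T']=\sum_{\mathbf t\setminus\mathbf t'}Q[T]$.

We also use two elementary facts. Deleting loops from a collider walk gives a collider path with the same ends. A connected chordal graph has an acyclic orientation without unshielded colliders in which any prescribed node, the *root*, has no parent. In such an orientation, every chordless path starting at the root is directed.

## B Proofs of Section 3

*Proof of Lemma 1.* (a) It suffices to treat $b-b'$. By (A3), this line is a circle–circle edge of $\mathcal P$, and $a\ast\!\!\to b'$. Suppose the two edges have different types, say $a\leftrightarrow b$ and $a\to b'$ in $H$. If the latter has a tail in $\mathcal P$, then (A3) applied to $a,b',b$ forbids $a\leftrightarrow b$. If it has a circle, (A3) applied to $b,a,b'$ puts an arrowhead on $b-b'$. Both are contradictions.

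(b) By (a), $a$ and $b$ lie in different buckets. Given an anterior path from $b$ to $a$, slide each arrowhead to the end of the following run of lines. This gives a directed path to $a$ from some $b'$ in the bucket of $b$, while $a\ast\!\!\to b'$. These edges occur in the MAG of (A4), which is ancestral, a contradiction. ∎

A *canonical MAG* $M$ is obtained from $H$ by orienting each bucket outside $N$ acyclically without unshielded colliders. By (A3) and (A4) these buckets are chordal, so their roots can be chosen freely and independently. The associated *canonical diagram* replaces each remaining line $a-b$ by $a\to s_{ab}\leftarrow b$, and gives every $a\in N$ a further selection child $s_a$.

**Lemma 4.** *Every canonical MAG has PAG $\mathcal P$ and is the MAG of its canonical diagram. Hence canonical diagrams belong to $\mathcal C$.*

*Proof.* Choose a MAG $M'$ as in (A4) that orients the buckets outside $N$ as $M$ does. Then $M$ is $M'$ with the arrowheads at $N$ erased, and all of these lie on edges within $N$. A forbidden cycle or collider path in $M$ would also occur in $M'$. So $M$ is a MAG.

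An unshielded collider of $M'$ is shown in $\mathcal P$, so it is outside $N$. A discriminated collider of $M'$ lies on a bidirected edge. That edge belongs to $\mathcal P$, so this collider is outside $N$ too. By (A2), $M$ and $M'$ are equivalent.

In the canonical diagram, the ancestors of $S$ in $V$ are exactly $N$, and they receive no arrowheads. Each inducing path is therefore either $a\to s_{ab}\leftarrow b$, or a collider path of $M$ whose interior nodes are ancestors of its ends. Hence the diagram induces the adjacencies and marks of $M$. ∎

*Proof of Lemma 2.* (a) If $z-w$, slide the last arrowhead. Otherwise put $v_0=d$, and let $i\geq1$ be least such that $v_i,\dots,v_k$ are all parents of $w$. Since $z\to w$ is invisible, $v_{i-1}$ is adjacent to $w$. By Lemma 1(b), $w$ is not anterior to $v_{i-1}$, so this edge is into $w$. If $i>1$, it is bidirected by the choice of $i$.

(b) Apply (a) with $k=1$. Lemma 1(b) excludes both $c=w$ and $c\leftrightarrow w$.

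(c) As in (b), $c\ast\!\!\to w$. Suppose $c\to w$ has a witness $d\ast\!\!\to v_1\leftrightarrow\cdots\leftrightarrow v_k=c$. Note that $z\ne d$, since $z$ is adjacent to $w$. There is a path of the same form from $d$ to $z$ with interior among the $v_i$. To get it, truncate the witness if it contains $z$. Otherwise, append $z$ if $c\leftrightarrow z$, and apply (a) if $c\rightharpoonup z$. Applying (a) to this path and $w$ gives $d\ast\!\!\to w$ or some $v_i\leftrightarrow w$. Either contradicts the definition of a witness. ∎

*Proof of Lemma 3.* (a) An edge $a\to b$ of $G$ gives a tail at $a$ in the MAG of $G$. A parent of $S$ has only tails there, so it lies in $N$. Since $A^+$ is closed under anteriority, the claim follows.

(b) By (a), every inducing path is a link. If it starts with $a\to c$, acyclicity makes $c$, and hence $a$, an ancestor of $\{b\}\cup S$. Then $H$ has no arrowhead at $a$ on the edge to $b$. This proves one direction and the statement about arrowheads.

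Conversely, suppose $a,b$ are linked but not adjacent, and put $C=\{a,b\}^+\setminus\{a,b\}$. They are d-connected given $C\cup S$, hence m-connected given $C$ in a canonical MAG $M$. By (A1), a connecting path has its interior in $C$, so it is a collider path. Take a shortest collider path $a=v_0,v_1,\dots,v_{k+1}=b$ of $M$ with interior in $C$.

We claim that no interior node $v_i$ shares a bucket with $a$. Suppose one does. If the arrowhead from $v_{i+1}$ into $v_i$ belongs to $H$, sliding it to $a$ shortens the path. Otherwise that edge is an oriented line, so $i=k$ and $b$ is in the same bucket. If the arrowhead from $v_{k-1}$ into $v_k$ belongs to $H$, sliding it to $b$ shortens the path. Otherwise $k=1$, and the bucket contains an unshielded collider. This proves the claim, and the same holds for $b$.

Thus the path is a collider path of $H$. Its interior nodes are outside $N$, so each is anterior to $a$ or $b$. By sliding, each has a bucket-mate with a directed path to $a$ or $b$. Replacing the interior nodes by these bucket-mates gives a collider walk that contradicts the maximality of $M$.

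(c) Given a witness starting at $d$, replace its edges by links as in (b), and append the given link. All $v_i$ are anterior to $b$, so the result is a link between $d$ and $b$. This contradicts (b). ∎

*Proof of Proposition 1.* We first prove a graphical statement.

**(★)** *Let $p$ be a collider path in $G$ from $u\in V\setminus A$ to $a\in A$, with interior in $T\cup S$. If $u\in T$, or if $p$ starts with an edge out of $u$, then $u\in\partial K$. If $u\in T$ and $p$ is into $u$, then $u\in K^\sharp$.*

Splitting $p$ at all its interior nodes in $T$ yields links. Choose a minimal set of splitting nodes in $T$ with this property, and list it together with the ends as $u=w_0,w_1,\dots,w_j=a$. If an interior $w_i$ were anterior to $w_{i-1}$ or $w_{i+1}$, its two pieces would merge into one link. By Lemma 3(b), the $w_i$ therefore form a collider path in $H$. No arrow leads from $a$ into $T$, so $w_1,\dots,w_j$ is a bidirected path and $w_1\in K$. Moreover, $w_1\to u$ is possible only if $w_1=a$.

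Let $u\in T$. Then either $u\leftrightarrow w_1$, giving $u\in K$, or $u\to w_1$, or $u-w_1$. If $p$ is into $u$, an arrow $u\to w_1$ is invisible by Lemma 3(c). This proves both claims for $u\in T$.

Now let $p$ start with $u\to c$. We are done unless $w_1\ast\!\!\to u$ in $H$. In that case $u\notin\{w_1\}^+$, so $c\notin\{w_1\}^+\cup S$ by Lemma 3(a). The first piece is a link, so $c\in T$ is anterior to $u$. Lemmas 3(a) and 1(b) then give $u-c$. Sliding gives $w_1\ast\!\!\to c$ of the same type as $w_1\ast\!\!\to u$. It cannot be an arrow, which would lead from $a$ into $T$. Hence $c\in K$ and $u\in\partial K$. This proves (★).

By (A5), $q_T(A)$ is the normalized product of the c-factors of those components $C$ that contain a node or a child of $A$. Each node of $(C\cap V)\setminus A$ is joined to $A$ by a collider path through $C$ that is into that node. Thus $C\subseteq (T\cap K^\sharp)\cup S$. The same components therefore arise when $T$ is replaced by $T\cap K^\sharp$, which proves (b). Each parent of $C$ outside $C\cup A$ is joined to $A$ by a collider path starting out of that parent, so it lies in $\partial K$. This proves (a). ∎

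## C Proof of Theorem 1

*Proof of Theorem 1.* Propositions 2, 3 and 4 give the implications $3\Rightarrow1$, $2\Rightarrow3$ and $1\Rightarrow2$, together with the assertions about formulas and models.

To find the visible arrows into $b$, mark the parents of $b$ that receive an arrowhead from a non-neighbor of $b$. Then spread the marks along bidirected edges among the parents. This takes linear time per node. There are at most $n$ nonempty blocks and $O(n)$ passes per block. Each pass takes time $O(n+m)$ and adds $O(n)$ operations to the formula. ∎

### C.1 Soundness

Assume in C.1 and C.2 that (O1) and (O2) fail, and let $T=D\setminus X$. Bidirected edges within $T$ survive both the regime and the cut, so the set $K$ of line 4 lies in $R\setminus X$. Since (O1) fails,

$$K^\sharp\cap(X\cup\Delta)=\emptyset,\qquad\text{and hence}\qquad K^\sharp\subseteq T_{\le B}.\tag{1}$$

**Proposition 2.** *A formula returned by Alg. 1 equals the query throughout $\mathcal C$.*

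*Proof.* **Step 1: factorization.** By Lemma 3(a), $D\cup S$ is ancestral in $G_\sigma$, and each $V_{\le B}\cup S$ is ancestral in $G$. So (A5) gives

$$P^*_\pi(\mathbf d,\mathbf s)=\prod_{x\in X\cap D}\pi_x\cdot Q^*[T\cap N]\prod_{B\neq N,\ B\cap T\ne\emptyset}q^*_{T_{\le B}}(B\cap T).\tag{2}$$

For a block $B$, put $A=(B\cap R)\setminus X$. Write the factor of $B$ in (2) as $\phi_B\,g_B$, where $g_B$ is its sum over $\mathbf a$ and $\phi_B=q^*_{T_{\le B}}(A)$. If $A=\emptyset$, then $\phi_B=1$.

**Step 2: $g_B$ does not depend on $U$.** For $B=N$, it depends only on $N\setminus A$, and $U\cap N\subseteq A$ since (O2) fails. For another block, $g_B=1$ if $B\cap T\subseteq R$. So assume $B\cap T\not\subseteq R$.

By sliding, $B$ has no parent in $U$ and no spouse in $R\setminus X$. Hence $L=\mathrm{Dis}_{T_{\le B}}(B\cap T)$ satisfies $L\cap R\subseteq B$. By Proposition 1(a), it suffices to show that every $u\in U\cap\partial L$ lies in $A$. This is clear if $u\in L$.

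An arrow $u\to l$ with $l\in L$ would put $l$ in $R$, hence in $B$, which is excluded. So let $u-l$. If $u\in X$, the converted arrow puts $l$ in $R$ and gives (O1). Thus $u\in R\setminus X$. If $l\notin B$, then $l$ has a spouse in $L$. This is also a spouse of $u$, so $l\in R$, a contradiction. Therefore $l\in B$ and $u\in A$.

**Step 3: $\phi_B$ depends only on $U\cup Z$.** Let $u\in\partial K\setminus Z$. We show $u\in R$. This is immediate unless $u-k$ with $k\in K\cap Z$. In that case $u\in T$ by (1). Since $k\in R\cap Z$, some edge from $R$ into $k$ survives the cut. It is not converted, since (O1) fails. Sliding it to $u$ shows $u\in R$.

Likewise, for $x\in X\cap D$, the factor $\pi_x$ depends only on $U\cup Z$ if $x\in R$, and does not depend on $U$ otherwise. Hence (2) equals $\prod_{x\in X\cap R}\pi_x\prod_B\phi_B$, a function of $(\mathbf u,\mathbf z)$, times a function of $\mathbf d\setminus\mathbf u$. The latter cancels on conditioning. So line 11 is correct, provided line 10 multiplies by $\phi_B$. By (1) and Proposition 1(b),

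$$\phi_B=q_{K^\sharp}(A),\tag{3}$$

where the right side refers to the unshifted model.

**Step 4: the loop.** We claim that $W$ remains a union of buckets containing $N\cup K^\sharp$, and that $Q=Q[W]/P(\mathbf s)$. The first claim is clear. Line 6 preserves the second by (A5) and Lemma 3(a).

For line 8, we first show that $W'$ is closed in the following sense: if $z'\in W'$, $c\in W$, and $c\leftrightarrow z'$ or $c\rightharpoonup z'$, then $c\in W'$. This is clear for a line. Otherwise $z'\notin N$, so $z'$ shares a bucket with some $z\in W\cap F^\sharp$. By Lemma 2(c), $c\leftrightarrow z$ or $c\to z$ is invisible. If $z\in F$, this gives $c\in F^\sharp$. If $z\rightharpoonup f\in F$, another use of Lemma 2(c) gives $c\in F^\sharp$.

By this closure and Proposition 1(b), $q_{W_{\le B'}}(B')=q_{W'_{\le B'}}(B')$ for each bucket $B'\subseteq W'\setminus N$. So line 8 is the chain rule for $Q[W']/P(\mathbf s)$.

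When the loop stops, $W\subseteq V_{\le B}$, so no arrow leads from $A$ into $W$. If $F=K$, then $\mathrm{Dis}_W(A)=K$. Proposition 1(b) and (3) give $Q(A\mid W\setminus A)=q_{K^\sharp}(A)=\phi_B$. ∎

### C.2 Failure Gives an Obstruction

**Proposition 3.** *If Alg. 1 fails at line 9, then (O3) holds.*

*Proof.* Every node of the final $W\setminus N$ is anterior to $K$ in $H_W$. By Lemma 1, a spouse of $A$ is neither in $N$ nor anterior to $A$. So $K=A$ would imply $F=K$. Hence $A$ has a spouse in $K$. All nodes of $A$ share it, so $K$ and $F$ are connected by bidirected edges. By (1) and sliding, both are unions of buckets.

Each bucket of $F\setminus K$ is anterior to $K$ in $H_W$, so it contains a node $f$ with a child in $W$. The last pass left $W$ unchanged, so that child shares a bucket with a node of $F^\sharp$. By sliding and Lemma 2(b), $f$ has a child in $F$.

Let $F_0$ consist of $K$ and one such $f$ from each bucket of $F\setminus K$. By sliding, $F_0$ is connected by bidirected edges, and each node of $F_0\setminus K$ has a child in $F_0$. Thus every node of $F_0$ has a directed path to $K$ within $F_0$. If $F_0$ missed $X$, it would lie in $T_{\le B}$ and therefore equal $K$. So $(F_0,K)$ is a hedge. ∎

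### C.3 Obstructions Prevent Identification

**Proposition 4.** *If an obstruction holds for an ordered regime, then the two models described in Theorem 1 exist.*

We need three lemmas. For a diagram $G$, let $D_G$ be the ancestors of $Y\cup Z\cup S$ in $G_\sigma$. Let $R_G$ be the nodes connected to $Y$ after $(G_\sigma)_{D_G}$ is cut at $Z$. The first lemma builds on the parity models of Shpitser and Pearl [2006a,b].

**Lemma 5.** *Suppose that $G\in\mathcal C$, that $G_\sigma$ is acyclic, and that one of the following holds:*

*(i) $G$ has a hedge $(F,K)$ with $K\subseteq R_G$;*

*(ii) some $k\in\Delta$ lies in $R_G$;*

*(iii) some $k\in (X\cap R_G)\setminus Z$ has a selection child $s_k$ with no other edge.*

*Then $G$ has two models as described in Theorem 1.*

*Proof.* Each variable will be a vector of bits, and sums are modulo 2. A selection node computes its bits internally and equals 1 exactly when they are all 0. Call a bit vector *$\theta$-biased* if its law is proportional to $1+\theta(-1)^{\text{sum}}$, and *biased* if $\theta=1/2$. Every proper subvector of such a vector is uniform. In cases (ii) and (iii), put $K=\{k\}$.

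**Step 1: signals.** We construct bits $h=(h_k)_{k\in K}$, with $h_k$ available to node $k$. In the data, $h$ is biased in both models. Under the regime, it is uniform in model 1 and biased in model 2.

*(i)* A set connected by bidirected edges can generate a biased vector. Put a fair exogenous bit on each edge of a spanning tree, let each node add its incident bits, and add a private biased bit at one node.

In model 2, generate $h$ in this way on $K$, and let each $v\in F\setminus K$ record an independent fair bit $g_v$.

In model 1, generate a biased vector $\varepsilon$ on $F$. Choose a child $c(v)\in F$ for each $v\in F\setminus K$, and set $g_v=\varepsilon_v+\sum_{u:c(u)=v}g_u$ for $v\in F$. Nodes of $F\setminus K$ record $g_v$, and $h_k=g_k$ is not recorded. The map $\varepsilon\mapsto g$ is bijective and $\sum_F\varepsilon_v=\sum_Kh_k$. So $(g_{F\setminus K},h)$ has the same law in both models.

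The policies draw $g_x$ as a fair bit for $x\in F\cap X$, and no mechanism is shifted. Model 1 then uses only a proper subvector of $\varepsilon$, so $g$ becomes uniform. Model 2 is unaffected. In all cases $g_{F\setminus K}$ is uniform and independent of $h$.

*(ii)* Let $h_k$ be a private, unrecorded biased bit. The shift makes it fair in model 1 and leaves it alone in model 2.

*(iii)* Node $k$ records $h_k$, and $s_k$ has a bit $\beta$. In model 1, $h_k$ is biased and $\beta$ is an independent fair bit. In model 2, $h_k$ is fair and $\beta$ is $h_k$ plus an independent biased bit. The policy draws $h_k$ as a fair bit, and no mechanism is shifted. Given $\beta=0$, which is part of $\mathbf s$, the signal has the required laws.

**Step 2: routes.** Put $Z'=Z\cup S$. A *route* from $r$ is a walk in $G_\sigma$ from $r$ to $Y$, preceded by a dummy arrow into $r$. We require each occurrence of a node, except the last occurrence on the walk, to be a collider exactly when the node is in $Z'$.

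Every node of $R_G$ has a route, by induction along the connecting edges. Nodes of $Y$ have trivial routes. Let $r$ have a route, and let $r'\in D_G$ be joined to $r$ by an edge that survives the cut. If the edge is $r'\to r$, prepend it. Otherwise it is into $r'$. Follow a shortest directed path from $r'$ to $Y\cup Z'$. If it ends in $Y$, it is a route. If not, return along it, cross to $r$, and follow the route of $r$.

**Step 3: transmission.** Fix a route from each $k\in K$, and give each occurrence of a node on it a new bit. An occurrence that receives no arrowhead draws a fresh fair bit. Each traversal of a bidirected edge carries a fresh fair exogenous bit. Call these two kinds of bits *keys*. Every other occurrence adds an independent biased noise bit to the bits arriving through its arrowheads. The dummy arrow delivers $h_k$.

At nodes of $X$, these rules define the policy, while the natural mechanisms draw the new bits as fair coins. The rules are the same in both models. Hence the policies agree, the data agree, and the models and policies are positive.

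Call the bits at colliders and at the ends of routes *terminal*. Under the regime, each key enters exactly two consecutive terminal bits of its route, and each consecutive pair shares exactly one key. Each signal and each noise bit enters exactly one terminal bit.

Consider the sum of a nonempty proper subset of the terminal bits. If it uses some route only partly, it contains an uncancelled key. Otherwise it contains a nonempty proper subsum of $h$. Either way it is fair. The sum of all terminal bits is $\sum_Kh_k$ plus all $\ell$ noise bits. So the terminal vector is uniform in model 1 and $2^{-(\ell+1)}$-biased in model 2.

The bits of $Z'$ are the collider bits, together with $\beta$ in case (iii) and possibly some independent bits $g_v$ in case (i). The end bits belong to $Y$. Given $\mathbf z$ and $\mathbf s$, the end bits are therefore uniform in model 1 and not uniform in model 2.

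**Step 4: exact independences.** For each d-connection in $G$ between $a$ and $b$ given $C\cup S$, choose a walk between them whose interior occurrences are colliders exactly when they lie in $C\cup S$. Add to the natural mechanisms of both models an independent family of bits along this walk, as in Step 3, with no signal and both ends terminal. Its terminal vector has nonzero bias, so $a$ and $b$ are dependent given $C$ and $\mathbf s$. Policies draw these added bits as fair coins, and shifts leave them alone. The families remain independent given $\mathbf z,\mathbf s$, so the disagreement on the query persists. ∎

The next lemma is a version, with selection, of Zhang [2008a, Lemma 10].

**Lemma 6.** *Let $t\rightharpoonup w$, and let $G$ be a canonical diagram in which $t$ is a root or lies in $N$. Adding $t\leftrightarrow w$, and $t\to w$ if it is absent, gives a diagram in $\mathcal C$.*

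*Proof.* The edge $t\to w$ is absent only if $t-w$ lies within $N$. Then $t$ has no parents and is already an ancestor of $S$. So acyclicity is preserved, as are the ancestors of every set $\{b\}\cup S$. It remains to exclude new adjacencies. Take an inducing path that uses a new edge.

If $t,w\in N$, the only edges into them are the new ones. Neither can be a collider on a path, so the path is a single edge.

Otherwise the new edge is $t\leftrightarrow w$. If $t$ is an end of the path, use $t\to w$ instead. If not, the path begins, read from a suitable end, as $d\ast\!\!\to v_1\leftrightarrow\cdots\leftrightarrow v_k=t\leftrightarrow w$. These nodes are in $V$, and $t\notin N$, so $t$ is a root. If the first edge is an oriented line, then $k\ge2$, and sliding gives $d\leftrightarrow v_2$, so $v_1$ can be dropped. Now the part up to $t$ is a path of $H$. Lemma 2(a) shortens our path to an inducing path of $G$ with the same ends. ∎

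Converted arrows need care, because they may not all occur in one diagram. Let $H^\circ$ be $H_\sigma$ without them, and define $D^\circ,R^\circ$ from $H^\circ$ as in Definition 3. Every arrow and bidirected edge of $H^\circ$ belongs to $G_\sigma$ for every canonical $G$. Arrowheads can be slid along the lines of $H^\circ$, and sliding does not affect survival under the cut.

Let $E$ be the set of nodes with a directed path to $Y\cup Z\cup N$ in $H^\circ$. Then $E\subseteq D_G$ for every canonical $G$. By sliding, every node of $D^\circ$ is joined to $E$ by a possibly trivial path of lines of $H^\circ$. Consequently, the tail of every arrow of $H^\circ$ into $D^\circ$ lies in $E$.

**Lemma 7.** *(a) Each $r\in R^\circ$ is joined by a line path of $H^\circ$ to a node $e(r)\in R^\circ\cap E$, with all nodes other than $e(r)$ outside $Z$. (b) For every canonical $G$, $R^\circ\cap D_G\subseteq R_G$. In particular $e(r)\in R_G$.*

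*Proof.* Take a path from $Y$ to $r$ showing $r\in R^\circ$. Divide it into *sections*, its maximal runs of lines, which may be single nodes. An end of a section is *free* if the adjoining path edge has an arrowhead there. Sections with more than one node avoid $Z$.

(a) If the first end of the last section is not free, it lies in $Y$ or is the tail of an arrow into $D^\circ$. It therefore lies in $E$ and serves as $e(r)$. If it is free, follow a shortest line path from $r$ to $E$ and call its end $e(r)$. The earlier nodes avoid $Z\subseteq E$. Sliding the arrowhead shows $e(r)\in R^\circ$.

(b) Let $r\in D_G$. All ends that are not free lie in $D_G$. By sliding, collapse each section that has a free end to one node: its other end if that is not free, and otherwise a node of $E$ joined to it by lines.

Shorten every remaining section to a chordless path. Outside $N$, such a path has no collider in $G$, so its nodes are ancestors of its ends in $G_\sigma$. Inside $N$, replace each line by $a\to s_{ab}\leftarrow b$. We obtain a walk from $Y$ to $r$ in $(G_\sigma)_{D_G}$ that survives the cut. ∎

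*Proof of Proposition 4.* In each case we find a diagram to which Lemma 5 applies. Note that adding edges can only enlarge $R_G$.

**Case 1: an obstruction holds with $R^\circ$ in place of $R$.**

*(O2).* The node in question lies in $N\subseteq E$. Lemmas 7(b) and 5(iii) apply to any canonical diagram.

*(O3).* Replace each $k\in K$ by $e(k)$, in both $K$ and $F$. By sliding, the result is a hedge in $H$, hence in any canonical $G$. Its smaller set lies in $R_G$, so Lemma 5(i) applies.

*(O1).* We have $t=r\in\Delta\cap R^\circ$, or $t\rightharpoonup r\in R^\circ\setminus X$ with $t\in X\cup\Delta$. Choose a canonical $G$ with $t$ as a root, unless $t\in N$. If $t=e(r)$, Lemma 5(ii) applies. Otherwise we find $w\in R_G\setminus X$ with $t\rightharpoonup w$.

If $t\to r$ is invisible, take $w=e(r)$, using Lemma 2(b,c). In the remaining cases, a walk of lines leads from $t$ through $r$ to $e(r)$. Shorten it to a chordless path, and let $w$ be its second node. Outside $N$ this path is directed in $G$, and its interior avoids $X\cup Z$, so $w\in R_G$. Inside $N$, the node $e(r)$ also avoids $Z$, because nodes of $(N\cap Z)\setminus X$ are isolated when $H^\circ$ is cut. Then $w$ is connected to $e(r)$ through selection nodes, and again $w\in R_G$.

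Add $t\to w$ and $t\leftrightarrow w$ by Lemma 6. If $t\in X$, then $(\{t,w\},\{w\})$ is a hedge. If $t\in\Delta$, then $t\in R_G$ in the enlarged diagram.

**Case 2: no obstruction holds for $R^\circ$.** Then $R^\circ\subsetneq R$. So some edge of $(H_\sigma)_D$ that survives the cut joins $a\in R^\circ$ to $b\notin R^\circ$. This edge is into $b$. Otherwise it would belong to $H^\circ$ and put $b$ in $R^\circ$, or be converted and give (O1) for $R^\circ$.

Continue from $b$ along an anterior path of $H_\sigma$, stopping at its first node $t$ in $Y\cup Z\cup N$. The resulting walk from $a$ contains a converted arrow, since $b\notin R^\circ$. No converted arrow on it has its tail in $N$. For tail $a$ this follows from the failure of (O2) for $R^\circ$, and for the others from the choice of $t$.

Between two converted arrows, the walk must re-enter $X$ by a policy arrow. Since the regime is ordered, the converted arrows lie in distinct buckets. Choose a canonical $G$ in which all their tails are roots.

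Replace each converted arrow, together with the run of lines following it, by a chordless line path of $H$ with the same ends on a subset of its nodes. This path is directed in $G$. Remove every other run of lines by sliding. We obtain a walk $a\ast\!\!\to b'\to\cdots\to t$ in $G_\sigma$ that survives the cut.

If its first edge is directed, then $a\in D_G$, so $a\in R_G$ by Lemma 7(b). If it is bidirected, slide its arrowhead from $a$ to $e(a)\in R_G$. Either way the walk lies in $R_G$. It contains an edge $x\to w$, where $x\in X$ is a root, $w\notin X$, and $x-w$ in $H$. Adding $x\leftrightarrow w$ by Lemma 6 gives a hedge as in Lemma 5(i). ∎

## D Proofs of Section 4.3

*Proof of Corollary 1.* For an atomic query (O2) is impossible, so it suffices to show that both classes give the same $R$. Let $D_0,R_0$ be the selection-free sets. There are no policy arrows, so allowing selection changes $D_0$ to $D_0\cup N$. Suppose a surviving edge joins $R_0$ to $b\in N\setminus D_0$. All converted arrows are cut, since $X\subseteq Z$. So this edge has no arrowhead at $b$, which gives $b\in D_0$, a contradiction. ∎

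*Proof of Theorem 2.* By Theorem 1, Alg. 1 succeeds. Repeat the proof of Proposition 2 for $P_{\mathbf x}(\cdot\mid\mathbf s)$, replacing each $Q[T]$ by $P_{\mathbf v\setminus\mathbf t}(\mathbf t\mid\mathbf s)$. Apart from probability manipulations, it makes $O(n^3)$ uses of three identities. We check that each is a uniform step.

First, let $T'\subseteq T$ with $T'\cup S$ ancestral in $G_{T\cup S}$. In each use, Lemma 3(a) gives this for all $G\in\mathcal C$. Then $P_{\mathbf v\setminus\mathbf t}(\mathbf t'\mid\mathbf s)=P_{\mathbf v\setminus\mathbf t'}(\mathbf t'\mid\mathbf s)$ is an instance of rule 3. Indeed, the nodes of $T\setminus T'$ are not ancestors of $S$ in $G_{T\cup S}$, and they are isolated once the edges into $V\setminus T'$ are removed.

Second, the equality in Proposition 1(b) is an instance of rule 2. Remove the edges into $V\setminus T$ and out of $T\setminus K^\sharp$. A shortest open path between $A$ and $T\setminus K^\sharp$, given all other nodes, would be a collider path with interior in $T\cup S$ that is into $T\setminus K^\sharp$. This contradicts (★).

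Third, Steps 2 and 3 use Proposition 1(a). By the first identity, the factors concerned are conditionals of $P_{\mathbf x}(\cdot\mid\mathbf s)$. Since $X\subseteq Z$, we only need to drop conditioning variables outside $\partial K$. This is rule 1, whose premise follows from (★) in the same way. ∎

*Proof of Theorem 3.* We reduce from unsatisfiability of a 3-CNF formula with clauses $1,\dots,p$. For each occurrence $j$ of a literal, create nodes $x_j,v_j,c_j$. For each propositional variable, form a path of circle–circle edges. From left to right, it lists $x_j,v_j,c_j$ for every positive occurrence, and then $c_j,v_j,x_j$ for every negative occurrence. Add isolated nodes $y,z$ and a separate circle–circle edge between $x_0$ and $v_0$, regarded as clause 0. This is the PAG of a union of directed paths. Take its selection-free class.

Let $X$ contain all nodes except $y$ and the $v_j$. Put $Y=\{y\}$, and let $Z$ consist of $z$ and all $c_j$. The input of $x_0$ is $y$. The inputs of each $x_j$ in clause $i\ge1$ are the $v$-nodes of clause $i-1$. The inputs of $z$ are the $v$-nodes of clause $p$. The $c_j$ have no inputs. For every $G\in\mathcal C$, the graph $G_\sigma$ consists of the policy arrows and some of the edges $x_j\to v_j$ and $c_j\to v_j$. So it is acyclic.

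Call $j$ *active* in $G$ if $x_j\to v_j$ is an edge. If a positive occurrence is active, the absence of unshielded colliders directs the rest of its path to the right in the MAG. Then no negative occurrence of that variable is active. Hence the active literals are consistent.

If the formula is unsatisfiable, every $G$ has a clause without an active occurrence. Then $y$ is not an ancestor of $Z$ in $G_\sigma$. It also receives no arrowhead, so the query equals $P(y)$ throughout $\mathcal C$.

If the formula is satisfiable, fix a satisfying assignment. Root the path of each true variable at its left end, the path of each false variable at its right end, and the extra edge at $x_0$. For this canonical diagram, $G_\sigma$ has a directed path $y\to x_0\to v_0\to\cdots\to z$. Add $x_0\leftrightarrow v_0$ by Lemma 6. By Lemma 5(i), the query is not identifiable. ∎
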